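\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Lower and Upper Bounds for Partial Pivoting on Quasiseparable Vandermonde-like Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian elimination with partial pivoting costs $\Oh(\alpha n^2)$ operations on a quasiseparable Vandermonde-like matrix of order $n$ and displacement rank $\alpha$. We study how far the exponent $2$ can be lowered when the output is the permutation and the pivots. We first prove a conditional lower bound. Under the Orthogonal Vectors Hypothesis, for every $\eta>0$ there is a constant $\alpha$ for which one cannot decide in time $\Oh(n^{2-\eta})$ whether any rows are interchanged, even for polynomially conditioned matrices given by $\Oh(\log n)$-bit numbers. We then show that the exponent can nevertheless be lowered for each fixed $\alpha$. A Las Vegas algorithm finds the exact permutation and pivots in $\Oh(n^{2-c/\alpha})$ expected unit-cost real operations, where $c>0$ is an absolute constant. The same upper bound holds for Cauchy-like matrices and, with $\alpha=1$, for the Leja ordering of $n$ complex points.
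\end{abstract}

\section{Introduction}
Nodes $x_1,\ldots,x_n$ and polynomials $Q=\{Q_0,\ldots,Q_{n-1}\}$ with $\deg Q_k=k$ define the polynomial Vandermonde matrix $V_Q=[Q_{j-1}(x_i)]$. It belongs to the wider class of Vandermonde-like matrices, which are described by $\Oh(\alpha n)$ numbers, $\alpha$ being the displacement rank. Gohberg, Kailath and Olshevsky \cite{GKO95} showed that Gaussian elimination with partial pivoting (GEPP) can be run on descriptions of this kind in $\Oh(\alpha n^2)$ operations. Polynomial bases were treated in \cite{KO97}. Perera, Bonik and Olshevsky \cite{PBO14} obtained the $\Oh(\alpha n^2)$ bound for quasiseparable, semiseparable and well-free polynomials, and built their inversion algorithm on it.

If all entries of the inverse or of the triangular factors are wanted, the size of the output forces quadratic cost. No such argument applies to the permutation and the pivots. Other problems with short output, such as solving a linear system, are known to need only a nearly linear number of operations, but those algorithms do not choose pivots by magnitude. To our knowledge, neither a truly subquadratic algorithm nor a nearly quadratic lower bound has been published for exact GEPP on these matrices. This includes the matrix $V_Q$ itself, for which GEPP produces the Leja ordering of the nodes \cite{H90,R90}. Table \ref{tbl} compares the known bounds with ours.

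\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Task ($\alpha$ fixed) & Cost & Reference\\
\hline
System solving, classical structures & $n\log^{\Oh(1)}n$ & see \cite{BJMS17,KN26}\\
GEPP, classical structures & $\Oh(n^2)$ & \cite{GKO95}\\
GEPP, quasiseparable polynomials & $\Oh(n^2)$ & \cite{PBO14}\\
Leja ordering & $\Oh(n^2)$ & \cite{H90,R90}\\
\hline
GEPP permutation and pivots & $\Oh(n^{2-c/\alpha})$, expected & Theorem \ref{thm:upper}\\
Leja ordering & $\Oh(n^{2-c})$, expected & Corollary \ref{cor:leja}\\
Detecting an interchange, $\alpha=\alpha(\eta)$ & not $\Oh(n^{2-\eta})$, conditionally & Theorem \ref{thm:lower}\\
\hline
\end{tabular}
\caption{Bounds for matrices with displacement structure.}\label{tbl}
\end{table}

Earlier hardness results on pivoting concern unstructured matrices. Finding the pivots is P-complete \cite{V89}, and finding a row order of least growth is NP-hard \cite{SU26}. For Cauchy-like matrices, Gilles and Wilber \cite{GW26} give a fast implementation of a different, randomized pivot rule for low-rank approximation.

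\subsection{Displacement equations and quasiseparable polynomials}
Write $Q_k=\tau_kxQ_{k-1}-\sum_{j<k}a_{jk}Q_j$. Let $M_Q$ be the unit upper triangular matrix with the $a_{jk}$ above the diagonal, let $N_Q$ have the $\tau_k$ on its superdiagonal and zeros elsewhere, and put $W_Q=N_QM_Q^{-1}$. As in \cite{PBO14}, for nonzero complex nodes a \emph{Vandermonde-like matrix} $R$ is defined by
\begin{equation}\label{eq:disp}
D_{1/x}R-RW_Q=GB,\qquad G\in\CC^{n\times\alpha},\quad B\in\CC^{\alpha\times n},
\end{equation}
where $D_{1/x}=\diag(1/x_1,\ldots,1/x_n)$. The pair $\{G,B\}$ is a \emph{generator of length} $\alpha$. For the monomials $W_Q$ is the upper shift $Z^T$, and (\ref{eq:disp}) is equivalent to
\begin{equation}\label{eq:entries}
R_{ij}=\sum_{k\le j}x_i^{\,j-k+1}(GB)_{ik}.
\end{equation}

We consider systems $Q$ given by a recurrence
\begin{equation}\label{eq:rec}
\begin{bmatrix}Y_k(x)\\Q_k(x)\end{bmatrix}=\Phi_k(x)\begin{bmatrix}Y_{k-1}(x)\\Q_{k-1}(x)\end{bmatrix},
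\end{equation}
where $Y_0,Q_0$ are constants and the entries of the $2\times2$ matrices $\Phi_k$ have degree at most one. The quasiseparable and semiseparable recurrences of \cite{PBO14} have this form. So does the well-free three-term recurrence, with $Y_k=Q_{k-1}$.

\subsection{The pivoting problem}
\begin{definition}
The input of the \emph{pivoting problem} consists of the nodes, the recurrence (\ref{eq:rec}) and a generator of a nonsingular $R$. The output is the row permutation and the $n$ pivots of a run of GEPP on $R$. Each pivot must have largest modulus in the first column of the current Schur complement. Ties may be broken arbitrarily.
\end{definition}

We use two models of computation. The \emph{word RAM} has words of $\Oh(\log n)$ bits and can draw random integers. The \emph{real RAM} can in addition perform arithmetic operations, square roots and comparisons on real numbers at unit cost, but cannot round them. The operation counts of \cite{GKO95,PBO14} are counts in the second model, and so are our upper bounds. The symbol $\Ot$ hides constants and powers of $\log n$, both of which may depend on $\alpha$. We use fast multiplication, series division and multipoint evaluation of univariate polynomials freely \cite{GG03}.

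The lower bound rests on the following standard hypothesis \cite{W05,C20,SXY26}.

\begin{definition}
The \emph{Orthogonal Vectors Hypothesis} (OVH) states that for every $\delta>0$ there is a constant $\kappa$ with the following property. Given two lists of $N$ vectors in $\{0,1\}^{\lceil\kappa\log N\rceil}$, no bounded-error word RAM algorithm decides in time $\Oh(N^{2-\delta})$ whether a vector of the first list is orthogonal to a vector of the second.
\end{definition}

\subsection{Main results}
In Section \ref{sec:embed} we show that every matrix of rank $d$, of order a power of two, occurs as a block of multipliers of a Vandermonde-like matrix with $\alpha=2d+2$. In Section \ref{sec:lower} we combine this with a dimension reduction of Saha, Xu and Ye \cite{SXY26}. The result is that, under OVH, no exponent below $2$ is valid for all constant $\alpha$ (Theorem \ref{thm:lower}).

The rest of the paper shows that every constant $\alpha$ has its own exponent below $2$ on the real RAM. Section \ref{sec:block} turns a block of $\ell$ elimination steps into $\ell$ polynomial maximization queries on a fixed point set. Section \ref{sec:part} partitions this set, following the polynomial method of Guth and Katz \cite{GK15} and its randomized form due to Agarwal, Matou\v{s}ek and Sharir \cite{AMS13}. The range searching results of \cite{AMS13} do not apply directly, because the degree of our queries grows with $n$, and because the partition is useless unless it costs far less than $\ell$ operations per point. Section \ref{sec:search} answers the queries. Section \ref{sec:alg} gives the $\Oh(n^{2-c/\alpha})$ algorithm (Theorem \ref{thm:upper}).

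\section{Vandermonde-like matrices with prescribed multipliers}\label{sec:embed}
In this section we construct the hard matrices. Put $\xi_1=1$ and, for $N=1,2,4,\ldots$,
\[
\xi_{N+j}=\zeta_N\xi_j\quad(1\le j\le N),\qquad \zeta_N=e^{\pi\mathrm{i}/N}.
\]
Thus $\xi_1,\ldots,\xi_N$ are the $N$-th roots of unity in bit-reversed order. Let $V_N=[\xi_i^{j-1}]_{i,j=1}^N$ and $\Omega_N=\diag(1,\zeta_N,\ldots,\zeta_N^{N-1})$. All norms are spectral norms. The bound on the entries of $L_N$ below is the known fact that $(\xi_j)$ is a Leja sequence \cite{BC12}.

\begin{lemma}\label{lem:dft}
We have $V_N=L_NU_N$, where $L_N$ is unit lower triangular with entries of modulus at most $1$, $U_1=[1]$, and
\begin{equation}\label{eq:butterfly}
U_{2N}=\begin{bmatrix}U_N&0\\0&U_N\end{bmatrix}\begin{bmatrix}I&I\\0&-2\Omega_N\end{bmatrix}.
\end{equation}
The norms of $L_N^{\pm1}$ and $U_N^{\pm1}$ are at most $N^2$.
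\end{lemma}
\begin{proof}
The factorization follows by induction from
\[
V_{2N}=\begin{bmatrix}V_N&V_N\\V_N\Omega_N&-V_N\Omega_N\end{bmatrix}
=\begin{bmatrix}L_N&0\\V_N\Omega_NU_N^{-1}&L_N\end{bmatrix}\begin{bmatrix}U_N&U_N\\0&-2U_N\Omega_N\end{bmatrix}.
\]
As for any Vandermonde matrix, the $(i,k)$ entry of the lower factor is $\omega_k(\xi_i)/\omega_k(\xi_k)$, where $\omega_k(x)=\prod_{j<k}(x-\xi_j)$. We claim that $|\omega_k|$ attains its maximum over the unit circle at $\xi_k$. This is clear for $k=1$. For $N<k\le2N$ we have $|\omega_k(x)|=|x^N-1|\,|\omega_{k-N}(x/\zeta_N)|$, and by induction both factors are maximal at $\xi_k$.

The last matrix in (\ref{eq:butterfly}) and its inverse have norm less than $4$, so $\|U_N^{\pm1}\|\le N^2$. Finally $\|L_N\|\le N$, and $L_N^{-1}=U_NV_N^{-1}$ with $\|V_N^{-1}\|=N^{-1/2}$.
\end{proof}

The next lemma plants an arbitrary low-rank matrix in the lower factor.

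\begin{lemma}\label{lem:embed}
Let $N$ be a power of two, let $A,C\in\CC^{N\times d}$, and let $H=\diag(h_1,\ldots,h_N)$ with all $h_i>0$. Put $F=C^THU_N$. Then
\begin{equation}\label{eq:hard}
R=\begin{bmatrix}HV_N&0\\AF&HV_N\Omega_N\end{bmatrix}
=\begin{bmatrix}HL_NH^{-1}&0\\AC^T&HL_NH^{-1}\end{bmatrix}\begin{bmatrix}HU_N&0\\0&HU_N\Omega_N\end{bmatrix}
\end{equation}
is Vandermonde-like of order $n=2N$ for the monomials and the nodes $x_i=\xi_i$. A generator of length $2d+2$ can be computed in $\Oh(dn\log n)$ operations.
\end{lemma}
\begin{proof}
The factorization is checked by block multiplication. Write $R=R_0+A_0F_0$, where $R_0$ is the block diagonal part, $A_0=\left[\begin{smallmatrix}0\\A\end{smallmatrix}\right]$ and $F_0=[\,F\ \ 0\,]$. Let $1\le i\le N$.

Row $i$ of $R_0$ is $h_i(1,x,\ldots,x^{N-1},0,\ldots,0)$ with $x=x_i$ and $x^N=1$. Hence row $i$ of $D_{1/x}R_0-R_0Z^T$ is $(h_i/x_i)(e_1-e_{N+1})^T$. Row $N+i$ of $R_0$ is $h_i(0,\ldots,0,1,x,\ldots,x^{N-1})$ with $x=x_{N+i}$, and it gives the row $(h_i/x_{N+i})e_{N+1}^T$. This accounts for two columns of $G$. The other $2d$ come from
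\[
D_{1/x}A_0F_0-A_0F_0Z^T=(D_{1/x}A_0)F_0-A_0(F_0Z^T).
\]
By (\ref{eq:butterfly}), $U_N$ is a product of $\log_2N$ matrices with $\Oh(N)$ nonzero entries each, which gives the cost of $F$.
\end{proof}

\section{The lower bound}\label{sec:lower}
In this section we choose $A$ and $C$ so that an entry of $AC^T$ exceeds $1$ exactly when it witnesses an orthogonal pair. To keep $d$ constant we need the following result.

\begin{lemma}[{\cite[Lemma 3.1]{SXY26}}]\label{lem:sxy}
There are absolute constants $K_0,\lambda_0,w_0$ with the following property. For all integers $s\ge1$ and $\lambda\ge\lambda_0$, with $\beta=\lceil\lambda^{K_0s\sqrt\lambda}\rceil$, there are maps $\phi,\psi:\{0,1\}^s\to\{0,\ldots,\beta-1\}^{w_0}$ and a set $\mathcal V_0\subseteq\{0,\ldots,\beta\}$ such that, for all vectors $u,v$ consisting of $\lambda$ blocks $u_k,v_k\in\{0,1\}^s$, the sum $\sum_k\phi(u_k)\cdot\psi(v_k)$ is at most $\beta$, and it lies in $\mathcal V_0$ if and only if $u\cdot v=0$.
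\end{lemma}

The Chinese remainder argument of \cite{C20} makes this effective. We include it, without any claim of novelty, because we need the form with constant dimension.

\begin{lemma}\label{lem:ov}
Let $\kappa>0$ and $0<\gamma<1$. There is a constant $d_0$ such that, for large $N$, two lists $u^{(i)},v^{(j)}$ of $N$ vectors in $\{0,1\}^{\lceil\kappa\log N\rceil}$ can be transformed in time $N^{1+o(1)}$ into vectors $a_i,c_j\in\mathbb Z^{d_0}$, a positive integer $M\le N^\gamma$ and a set $\mathcal V\subseteq\{0,\ldots,M\}$ with the following properties. All coordinates and all products $a_i\cdot c_j$ lie in $[0,M]$, and $u^{(i)}\cdot v^{(j)}=0$ if and only if $a_i\cdot c_j\in\mathcal V$.
\end{lemma}
\begin{proof}
Take $s=\lfloor\frac12\log_2\log_2N\rfloor$ and a large constant $\lambda$, so that $\log^2N\le\beta\le\log^{\Oh(1)}N$. There are $\beta^{2w_02^s}=N^{o(1)}$ candidates for $(\phi,\psi)$. Each can be tested on all $2^{2s\lambda}=\log^{\Oh(1)}N$ pairs $u,v$. So exhaustive search finds $\phi,\psi,\mathcal V_0$.

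Pad the input vectors with zeros and cut them into $k=\lceil\lceil\kappa\log N\rceil/(s\lambda)\rceil$ pieces of length $s\lambda$. Apply $\phi$ blockwise to each piece in the first list and $\psi$ to each piece in the second. Each piece becomes an integer vector of dimension $d_0=w_0\lambda$. Choose $k$ primes in $(\beta,2\beta]$, one for each piece, and let $P$ be their product. Combine the $k$ images of an input vector, coordinate by coordinate, into one vector with entries in $[0,P)$ by the Chinese remainder theorem.

The residue of $a_i\cdot c_j$ modulo each prime is the sum in Lemma \ref{lem:sxy} for the corresponding piece. Put $M=d_0P^2$, and let $\mathcal V$ consist of the integers in $[0,M]$ all of whose $k$ residues lie in $\mathcal V_0$. Since $P\le(2\beta)^k=N^{\Oh(\kappa\log\lambda/\sqrt\lambda)+o(1)}$, a large enough $\lambda$ gives $M\le N^\gamma$.
\end{proof}

\begin{theorem}\label{thm:lower}
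Assume OVH. For every $\eta>0$ there are constants $\alpha$ and $K$ such that no bounded-error word RAM algorithm decides in time $\Oh(n^{2-\eta})$ whether GEPP interchanges any rows of a Vandermonde-like matrix $R$ given by a generator of length $\alpha$. This remains true under all of the following promises.
\begin{enumerate}
\item $Q$ is the monomial system, and the nodes are within $n^{-2}$ of the $n$ distinct $n$-th roots of unity. The real and imaginary parts of all data are dyadic numbers with at most $K\log n$ bits.
\item $R$ has a factorization $LU$ without pivoting, and the norms of $L^{\pm1},U^{\pm1}$ are at most $n^K$.
\item The number $\max_{i>j}|L_{ij}|$ differs from $1$ by at least $1/(2n)$.
\end{enumerate}
If OVH is assumed for the real RAM, the conclusion holds for the real RAM.
\end{theorem}
\begin{proof}
We may suppose that $\eta<1$. Take the constant $\kappa$ that OVH provides for $\delta=\eta/3$. Given two lists, repeat vectors until $N$ is a power of two, and apply Lemma \ref{lem:ov} with $\gamma=\eta/2$. Then $M^2\le N$.

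\emph{The matrices.} For each $v\in\mathcal V$ consider the $N\times N$ matrix with entries
\[
1+\frac{1-2(a_i\cdot c_j-v)^2}{2M^2}.
\]
Squaring to turn an equation into an inequality is the device of \cite{W18}. The entry is a quadratic polynomial in $a_i$. So the matrix equals $AC^T$, where row $i$ of $A$ is $(1,a_i)\otimes(1,a_i)$, row $j$ of $C$ holds the coefficients, and $d=(d_0+1)^2$. The entries of $A$ and $C$ are $\Oh(N)$ in modulus. With $n=2N$, an entry of $AC^T$ is at least $1+1/n$ if $a_i\cdot c_j=v$, and lies in $[0,1-1/n]$ otherwise.

Apply Lemma \ref{lem:embed} with $h_i=n-i$, so that $\alpha=2d+2$, and let $R=LU$ be the factorization (\ref{eq:hard}). For $i>j$ we have $h_i/h_j\le1-1/n$. By Lemma \ref{lem:dft},
\begin{equation}\label{eq:gap}
\max_{i>j}|L_{ij}|\ \begin{cases}\ge1+1/n&\text{if }a_i\cdot c_j=v\text{ for some }i,j,\\ \le1-1/n&\text{otherwise.}\end{cases}
\end{equation}
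The same lemma and (\ref{eq:hard}) show that $L^{\pm1}$ and $U^{\pm1}$ have norms $n^{\Oh(1)}$.

\emph{Rounding.} Let $J\ge2$ be a constant, and compute the nodes and the generator with absolute error at most $n^{-J}$. The computation of $F$ has $\log_2N$ stages of norm less than $4$. So $\Oh(\log n)$ bits of working precision and time $\Ot(n)$ suffice.

Let $R'$ be the matrix defined exactly by the rounded data. By (\ref{eq:entries}), $\|R'-R\|\le n^{-J+\Oh(1)}$, where here and below the $\Oh(1)$ does not depend on $J$. Hence $R'=L(I+E)U$ with $\|E\|\le n^{-J+\Oh(1)}$. If $\|E\|\le1/4$, every Schur complement of $I+E$ is within $\|E\|/(1-\|E\|)$ of the identity. Therefore $I+E=L'U'$ with multipliers of modulus at most $2\|E\|$, and both $L'$ and $U'$ are within $n^{-J+\Oh(1)}$ of $I$. The factors of $R'$ are $LL'$ and $U'U$. For large $J$ all three promises hold, and (\ref{eq:gap}) holds for $R'$ with $1/(2n)$ in place of $1/n$.

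\emph{The reduction.} If all multipliers of elimination without pivoting have modulus below $1$, GEPP makes no interchange. If one has modulus above $1$, GEPP must make an interchange. So an orthogonal pair exists if and only if GEPP makes an interchange on at least one of the $|\mathcal V|\le N^{\eta/2}+1$ matrices $R'$. Run the supposed algorithm $\Oh(\log N)$ times on each of them and take the majority. The total time is $\Ot(N^{2-\eta/2})$, which contradicts the choice of $\kappa$. The reduction runs on either machine.
\end{proof}

In \emph{threshold pivoting} with parameter $T\ge1$, any entry whose modulus is at least $1/T$ times the column maximum may serve as the pivot. This freedom does not help once the rank is polylogarithmic.

\begin{corollary}\label{cor:threshold}
Assume OVH for the real RAM, and fix $T\ge1$ and $\eta>0$. No bounded-error real RAM algorithm finds, in $\Oh(n^{2-\eta})$ operations, a row order admissible for threshold pivoting for every nonsingular Vandermonde-like matrix in the monomial basis with $\alpha\le3\log^2n$.
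\end{corollary}
\begin{proof}
Let $A,C\in\{0,1\}^{N\times d}$ with $d=\lfloor\log^2N\rfloor$, and let $\mu$ be the largest entry of $AC^T$. By the reduction of \cite[Theorem 1.5]{C20}, approximating $\mu$ within a constant factor in time $N^{2-\Omega(1)}$ refutes OVH.

We may take $T$ to be an integer and $N$ a power of two. Apply Lemma \ref{lem:embed} to $A/\theta$ and $C$, with $h_i=(2T)^{-i}$. If $\mu<\theta/T$, all multipliers have modulus below $1/T$, and the identity is the only admissible order. If $\mu>T\theta$, the identity is not admissible. Try all powers of two $\theta$ in $[1/(4T),4Td]$, and take the least one for which the identity is returned. If it is the first one, then $\mu=0$. Otherwise $\theta/(2T)\le\mu\le T\theta$.
\end{proof}

\section{Blocks of elimination steps}\label{sec:block}
We now turn to the upper bound, and $\alpha$ is fixed from here on. In this section we isolate the pivot search from the rest of the elimination. Let $S$ be the upper triangular matrix whose $k$-th column holds the coefficients of $Q_{k-1}$.

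\begin{lemma}\label{lem:basis}
The matrix $RS^{-1}$ is Vandermonde-like for the monomials, with generator $\{G,BS^{-1}\}$. It admits the same GEPP permutations as $R$, and its $k$-th pivot is that of $R$ divided by $S_{kk}$. If $Q$ satisfies (\ref{eq:rec}), a row vector can be multiplied by $S$ in $\Ot(n)$ operations, and $BS^{-1}$ and the $S_{kk}$ can be computed in $\Ot(n^{3/2})$ operations.
\end{lemma}
\begin{proof}
For the row vector $Q(x)=(Q_0(x),\ldots,Q_{n-1}(x))$, the vector $Q(x)M_Q-xQ(x)N_Q$ is constant. Hence $Q(x)W_Q=(Q(x)-Q(0))/x$. The monomials satisfy the same identity with $Z^T$, so $SW_Q=Z^TS$. This gives the generator. Right multiplication by $S^{-1}$ divides the pivot column at step $k$ by $S_{kk}$, which gives the second assertion.

The vector $Sc$ lists the coefficients of $\sum_kc_kQ_k$. For an index interval $[a,b]$ form the matrices $\Phi_b\cdots\Phi_a$ and $\sum_{k=a}^bc_k\Phi_k\cdots\Phi_a$. Adjacent intervals are merged with $\Oh(1)$ polynomial products. This is a linear algorithm of cost $\Ot(n)$ for $c\mapsto Sc$, and the transposition principle \cite{BLS03} gives the same cost for $z\mapsto zS$.

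Put $h=\lceil\sqrt n\,\rceil$. The coefficients of $x^k,\ldots,x^{k-h+1}$ in $Y_k,Q_k$ follow from those of $x^{k-1},\ldots,x^{k-h}$ in $Y_{k-1},Q_{k-1}$. So the diagonal blocks of $S$ of order $h$ cost $\Oh(nh)$ in all. Now solve $zS=y$ by block substitution. Each of the $\Oh(\sqrt n)$ blocks needs one multiplication by $S$ and one triangular solve of order at most $h$.
\end{proof}

We may therefore work with the monomials. Let $g_i$ be row $i$ of $G$, and let $B(t)$ be the vector polynomial whose coefficients are the columns of $B$. By (\ref{eq:entries}), row $i$ of $R$ consists of the first $n$ coefficients of
\[
R_i(t)=\frac{x_ig_iB(t)}{1-x_it}.
\]
The next lemma is the generator recursion of \cite{GKO95,KO97}, written in terms of these series. Rows keep their original labels.

\begin{lemma}\label{lem:step}
Let $b=B(0)$, let $k$ be a row with $g_kb\ne0$, and put $\Pi=bg_k/(g_kb)$. Elimination with pivot row $k$, followed by deletion of the first column, is effected by
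\begin{equation}\label{eq:step}
g_i\leftarrow g_i\Big(I-\frac{x_i}{x_k}\Pi\Big),\qquad B(t)\leftarrow\frac1t\Big(I-\frac{\Pi}{1-x_kt}\Big)B(t).
\end{equation}
The new $g_k$ is zero.
\end{lemma}
\begin{proof}
Since $\Pi b=b$, the new $B(t)$ is a power series. Since $g_k\Pi=g_k$, the new $g_k$ vanishes. From $\Pi^2=\Pi$ we get
\[
\Big(I-\frac{x_i}{x_k}\Pi\Big)\Big(I-\frac{\Pi}{1-x_kt}\Big)=I-\frac{1-x_it}{1-x_kt}\,\Pi.
\]
So the new series of row $i$ is $t^{-1}\big(R_i(t)-R_i(0)R_k(t)/R_k(0)\big)$.
\end{proof}

\begin{definition}
A \emph{query of degree $\ell$} on pairs $(x_i,g_i)\in\CC\times\CC^{1\times\alpha}$, $1\le i\le n$, consists of a column $p\in\CC[x]^\alpha$ and a polynomial $w$, both of degree at most $\ell$, with all $w(x_i)\ne0$. An answer is an index that maximizes the \emph{score} $|g_ip(x_i)|^2/|w(x_i)|^2$.
\end{definition}

\begin{lemma}\label{lem:block}
Let $\ell\le\sqrt n$. Up to $\ell$ consecutive steps of GEPP, including the update of the generator, can be performed with $\Ot(n)$ operations and at most $\ell$ queries of degree $\ell$. All queries refer to the pairs $(x_i,g_i)$ present before the first of these steps.
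\end{lemma}
\begin{proof}
Postpone the updates of the $g_i$, and maintain the product $\Theta(x)$ of the factors $I-(x/x_k)\Pi$ met so far. The current first column has entries $x_ig_i\Theta(x_i)b$. So the query $p(x)=x\Theta(x)b$, $w=1$ returns a pivot row $k$. It is never an eliminated row, since those have score zero and $R$ is nonsingular. The current generator of row $k$ is $g_k\Theta(x_k)$, which yields the pivot and $\Pi$.

The vectors $b$ of the block depend only on the first $\ell$ coefficients of $B(t)$, and we update only these. We also accumulate the numerator and denominator of the product of the factors $I-\Pi/(1-x_kt)$. All this costs $\Oh(\ell)$ per step. At the end of the block, the $g_i$ are updated by multipoint evaluation of $\Theta$, and $B(t)$ by series multiplication and division.
\end{proof}

\section{Partition of the rows}\label{sec:part}
In this section we divide the pairs $(x_i,g_i)$ into small classes by the signs of a few polynomials. Put $m=2\alpha+2$. Identify $(x,g)$ with $z=(u,v,y)\in\RR^m$, where $x=u+\mathrm{i}v$ and $y$ lists the real and imaginary parts of $g$. The given pairs become points $z_1,\ldots,z_n$. The parameters are
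\begin{equation}\label{eq:par}
r=\lfloor n^{1/(C_0m)}\rfloor,\qquad\ell=r^{4m},\qquad\Delta=\ell r,\qquad\rho=\ell^2r^m=r^{9m},
\end{equation}
where $C_0\ge36$ is an absolute constant chosen in Section \ref{sec:search}. In particular $\rho^4\le n$. We assume that $n$ is large in terms of $\alpha$. In bounds of the form $r^{\Oh(m)}$, the constant in the exponent depends on neither $\alpha$ nor $C_0$.

\subsection{Counting and testing sign vectors}
Define the \emph{weight} of a polynomial in $z$ as its degree when $u,v$ have degree $1$ and each $y_k$ has degree $\ell$. It is essential in what follows that the next bound contains $\ell^2$ and not $\ell^m$.

\begin{lemma}\label{lem:count}
If the weights of $f_1,\ldots,f_s\in\RR[z]$ sum to at most $\ell W$, then at most $6(2W+2m)^m\ell^2$ vectors in $\{+,-\}^s$ occur as the signs of $(f_1(z),\ldots,f_s(z))$.
\end{lemma}
\begin{proof}
Choose a witness point for each vector that occurs, and rescale $y$ so that all witnesses have $|y_k|<1$. Substitute $y_k=T_\ell(y_k')$, where $T_\ell$ is the Chebyshev polynomial. Each value in $(-1,1)$ has $\ell$ preimages, which are separated by zeros of $T_\ell'$. So each witness has $\ell^{m-2}$ preimages. The polynomial
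\[
\prod_jf_j\big(u,v,T_\ell(y_1'),\ldots,T_\ell(y_{m-2}')\big)\prod_kT_\ell'(y_k')
\]
has degree at most $\ell(W+m)$ and vanishes at no preimage. Any two preimages lie in different components of the complement of its zero set. By Warren's bound \cite[Theorem 2]{W68}, a polynomial of degree $e\ge1$ in $m$ variables has at most $6(2e)^m$ such components. Divide by $\ell^{m-2}$.
\end{proof}

To deal with degenerate point sets we use polynomials with coefficients in $\RR[\eps]$, where $\eps$ is a formal variable. Given a list of them, call a vector of strict signs \emph{attainable} if it occurs at some $z\in\RR^m$ for every sufficiently small $\eps>0$. The set of $\eps$ for which it occurs is semialgebraic, so it is enough that it occur for arbitrarily small $\eps>0$. Lemma \ref{lem:count}, applied at one small value of $\eps$, bounds the number of attainable vectors.

\begin{lemma}\label{lem:test}
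Consider at most $2r$ polynomials of degree less than $r^{14m}$ in each of $\eps,u,v$ and less than $r$ in each $y_k$. Whether a given sign vector is attainable can be decided in $r^{\Oh(m)}$ operations.
\end{lemma}
\begin{proof}
Introduce variables $u_0=u$ and $u_j=u_{j-1}^r$ for $0<j<14m$, and likewise for $v$ and $\eps$. Writing exponents in base $r$ turns our polynomials into polynomials of degree $\Oh(mr)$ in $\Oh(m)$ variables. Attainability says that for every $\delta>0$ these variables have values that satisfy $0<\eps<\delta$, the defining equations and the sign conditions. By \cite[Theorem 1.1]{R92}, a sentence with two quantifier blocks of sizes $1$ and $k$, involving $h\ge2$ real polynomials of degree at most $e$, is decided with $(he)^{\Oh(k)}$ real operations and evaluations of its Boolean part. Here $k=\Oh(m)$ and $he\le r^3$ for large $n$.
\end{proof}

\subsection{Evaluating signs}
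Let $\mathcal P$ be the span of the monomials of degree less than $\Delta$ in each of $u,v$ and less than $r$ in each $y_k$. Its dimension is $\rho$, and its elements have weight at most $m\ell r$.

Give index $i$ the \emph{color} $\chi_i\in\{1,\ldots,\rho^4\}$ congruent to $i$ modulo $\rho^4$. Every color is used at least once and at most $2n/\rho^4$ times. Put
\[
\tilde z_i=z_i+\eps^2\nu(\chi_i),\qquad\nu(\chi)=\big(\chi,\ \chi^{\Delta},\ \chi^{\Delta^2},\ \chi^{\Delta^2r},\ \ldots,\ \chi^{\Delta^2r^{m-3}}\big).
\]
The \emph{sign of $f$ at $i$} is the sign of $f(\tilde z_i)\in\RR[\eps]$ for small $\eps>0$.

\begin{lemma}\label{lem:generic}
For at most $\rho$ points $\tilde z_i$ of different colors, the vectors of values of the monomials of $\mathcal P$ are linearly independent over $\RR(\eps)$. Consequently a nonzero $f\in\mathcal P[\eps]$ has sign zero at no more than $2n/\rho^3$ indices.
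\end{lemma}
\begin{proof}
It suffices to treat exactly $\rho$ points. The monomials of $\mathcal P$ take the values $1,\chi,\ldots,\chi^{\rho-1}$ at $\nu(\chi)$. In the determinant of the $\rho$ vectors, take the highest power of $\eps$ from the column of each monomial. The resulting leading coefficient is, up to sign, the Vandermonde determinant of the colors, which is not zero. So the zeros of $f$ have fewer than $\rho$ colors.
\end{proof}

Direct evaluation of such an $f$ costs at least $\rho$ operations per point. The next lemma lowers this below $\ell$. It uses the theorem of N\"usken and Ziegler \cite[Result 4 and Section 6]{NZ04}, by which a real bivariate polynomial of degree $\Oh(\Delta)$ can be evaluated at any $k$ real points in $\Oh((k+\Delta^2)\Delta^{0.7}+k\log k)$ operations.

\begin{lemma}\label{lem:eval}
If $f\in\mathcal P[\eps]$ has degree less than $r^{14m}$ in $\eps$, its signs at all $n$ indices can be found in $\Ot(n\ell/r+r^{\Oh(m)})$ operations.
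\end{lemma}
\begin{proof}
The space $\mathcal P$ is invariant under translations. For each color $\chi$ compute the expansion
\[
f(z+\eps^2\nu(\chi))=\sum_{j=0}^{J}\eps^jF_{\chi,j}(z),\qquad F_{\chi,j}\in\mathcal P,\quad J=r^{\Oh(m)},
\]
and the sums $\Sigma_{\chi,k}=\sum_{j\le k}F_{\chi,j}^2$. This costs $r^{\Oh(m)}$ in all. The sign at an index $i$ of color $\chi$ is the sign of $F_{\chi,k}(z_i)$ for the least $k$ with $\Sigma_{\chi,k}(z_i)>0$, and it is zero if there is no such $k$. Find $k$ by binary search for all indices together, and then evaluate $F_{\chi,k}(z_i)$.

In each of these $\Oh(\log n)$ rounds, group the indices by the polynomial that they need. There are $r^{\Oh(m)}$ groups. Each polynomial involves at most $(2r)^{m-2}$ monomials in $y$, with coefficients that are polynomials in $u,v$ of degree $\Oh(\Delta)$. Evaluating these coefficients group by group costs $\Ot(nr^{m-2}\Delta^{0.7}+r^{\Oh(m)})$. Finally, $r^{m-2}\Delta^{0.7}=r^{3.8m-1.3}\le\ell/r$.
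\end{proof}

\subsection{Constructing the partition}
The following construction adapts the randomized dissection of \cite{AMS13} to the space $\mathcal P$. Put $s=\lceil100\ln n\rceil$.

\begin{lemma}\label{lem:part}
In $\Ot(n\ell/r+r^{\Oh(m)})$ expected operations one can compute at most $s$ polynomials in $\mathcal P[\eps]$, of degree less than $r^{14m}$ in $\eps$, and their signs at all indices, so that:
\begin{enumerate}
\item the set $X$ of indices at which some sign is zero has at most $2sn/\rho^3$ elements;
\item every class of indices outside $X$ with a common sign vector has at most $n/\rho$ elements.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with one class, and call a class \emph{heavy} if it has more than $n/\rho$ elements. There are always fewer than $\rho$ heavy classes. While there is one, perform the following round. List the heavy classes, with repetitions if necessary, as $A_1,\ldots,A_{\rho-1}$, and choose $a_j\in A_j$ uniformly and independently. Two given choices have the same color with probability at most $2/\rho^3$. So some color is repeated with probability at most $1/\rho$, and in that case the round does nothing.

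Otherwise let $f(z)$ be the determinant whose rows are the monomial vectors of $z$ and of the $\tilde z_{a_j}$. It is nonzero by Lemma \ref{lem:generic}, and its degree in $\eps$ is at most $2m\Delta\rho<r^{14m}$. Its coefficients are found by interpolation in $\eps$ in $r^{\Oh(m)}$ operations. Compute its signs by Lemma \ref{lem:eval}, move its zeros to $X$, and split all classes.

Fix $j$, write $A=A_j$, and condition on the other choices, assuming that they have different colors. Their monomial vectors span a subspace of codimension two. Passing to the quotient, we obtain vectors $\pi_i\in\RR(\eps)^2$ such that the choice $a_j=a$ gives $f(\tilde z_i)=\det(\pi_a,\pi_i)$. Only finitely many signs matter, so for the analysis we replace $\eps$ by a small positive number.

Call $a\in A$ \emph{bad} if $\det(\pi_a,\pi_i)$ has one strict sign for more than $\frac{15}{16}|A|$ indices $i\in A$. Consider the bad $a$ for which this sign is negative and $\arg\pi_a\in[0,\pi)$. If $a^*$ has the least argument among them, they all satisfy $\det(\pi_{a^*},\pi_a)\ge0$. So there are fewer than $|A|/16$ of them. The other sign and the other half-plane are symmetric. Hence fewer than $|A|/4$ elements are bad.

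Thus, with probability at least $3/4-1/\rho\ge1/2$, the round splits $A$ into classes of size at most $\frac{15}{16}|A|$. The squares of their sizes then sum to at most $\frac{15}{16}|A|^2$. Each round therefore multiplies the expectation of $\sum_{A\text{ heavy}}|A|^2$ by at most $31/32$. After $s$ rounds this expectation is at most $n^2e^{-s/32}\le1/n$. If a heavy class remains, start again. The bound on $X$ follows from Lemma \ref{lem:generic}.
\end{proof}

\section{The pivot search}\label{sec:search}
In this section we answer the queries of one block. The idea is that the partition has at least about $\rho$ classes, while Lemma \ref{lem:count} allows only $\Ot(\rho)$ sign vectors, even after $r$ queries are added to the list. A query that forces us to inspect many classes creates many new sign vectors when it is added. So this can happen only a few times. Charging expensive queries to a bounded amount of progress is a familiar device, used for example in \cite{LW17}. Put
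\[
\Gamma=6(2ms+2m+8)^m\rho=\Ot(\rho).
\]
We maintain a list $\mathcal F$ of polynomials, and the classes of indices outside $X$ that have a common sign vector for $\mathcal F$. Initially these are given by Lemma \ref{lem:part}.

\begin{algorithm}[ht]
\caption{Answering a query $(p,w)$}\label{algo:query}
\begin{algorithmic}[1]
\State Compute the scores on $X$ and at one representative of each class. Let $\theta$ be the largest.
\State Form the real polynomial $q(z)=|g\,p(x)|^2-\theta|w(x)|^2-\eps$.
\State Mark a class with sign vector $\sigma$ as \emph{active} if $(\sigma,+)$ is attainable for the list $(\mathcal F,q)$.
\If{at most $\Gamma/r$ classes are active}
\State Compute the scores in all active classes.
\Else
\State Compute all scores, append $q$ to $\mathcal F$, and split the classes by the sign of $q$.
\EndIf
\State Return an index with the largest computed score.
\end{algorithmic}
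\end{algorithm}

\begin{theorem}\label{thm:search}
For a suitable absolute constant $C_0$ in (\ref{eq:par}), any $\ell$ queries of degree $\ell$ on $n$ given pairs can be answered, each before the next is revealed, in $\Ot(n\ell/r)$ expected operations including preprocessing. The answers are always correct.
\end{theorem}
\begin{proof}
Use Algorithm \ref{algo:query}. The points are perturbed only at order $\eps^2$, so
\[
q(\tilde z_i)=|g_ip(x_i)|^2-\theta|w(x_i)|^2-\eps+\Oh(\eps^2).
\]
Hence $q$ has sign $+$ at $i$ if the score of $i$ exceeds $\theta$, and sign $-$ otherwise. In particular the scores determine the splitting in step 7. Every index with score above $\theta$ lies in an active class, since $\tilde z_i$ attains $(\sigma,+)$. So the answer is correct.

We claim that step 7 is executed fewer than $r$ times. Each $q$ has weight at most $4\ell$. As long as at most $r$ polynomials have been appended, the weights in $\mathcal F$ sum to at most $\ell r(ms+4)$. By Lemma \ref{lem:count} there are then at most $\Gamma$ attainable vectors, and hence at most $\Gamma$ classes.

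For each $\eps>0$ the polynomial $q$ is nonzero, because it is negative at $g=0$. It therefore vanishes on no nonempty open set, and every attainable $\sigma$ has at least one attainable extension $(\sigma,\pm)$. If $\sigma$ belongs to an active class, both extensions are attainable: $(\sigma,+)$ by definition, and $(\sigma,-)$ by the representative from step 1. So each execution of step 7 increases the number of attainable vectors by more than $\Gamma/r$. After $r$ executions there would be more than $\Gamma$ of them. This proves the claim.

It remains to add the costs. By multipoint evaluation, any $k$ scores cost $\Ot(k+\ell)$. Steps 1 and 5 involve at most
\[
|X|+\Gamma+\frac{\Gamma}{r}\cdot\frac n\rho=\Ot(n/r+\rho)
\]
indices. Step 2 costs $r^{\Oh(m)}$. Step 3 consists of at most $\Gamma$ tests on at most $s+r\le2r$ polynomials, and costs $\Ot(r^{\Oh(m)})$ by Lemma \ref{lem:test}. All executions of step 7 together cost $\Ot(nr)$, and $r\le\ell/r$. With Lemma \ref{lem:part}, the total for $\ell$ queries is $\Ot(n\ell/r+r^{C_1m})$ for an absolute constant $C_1$. Take $C_0=\max(C_1,36)$, so that $r^{C_1m}\le n$.
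\end{proof}

\section{Subquadratic elimination algorithm}\label{sec:alg}
In this section we assemble the results of Sections \ref{sec:block}--\ref{sec:search}.

\begin{algorithm}[ht]
\caption{Permutation and pivots of GEPP}\label{algo:main}
\begin{algorithmic}[1]
\State Replace $B$ by $BS^{-1}$ using Lemma \ref{lem:basis}.
\For{each block of $\ell$ consecutive steps (the last may be shorter)}
\State Partition the current pairs $(x_i,g_i)$ using Lemma \ref{lem:part}.
\State Perform the steps as in Lemma \ref{lem:block}, answering the queries by Algorithm \ref{algo:query}.
\EndFor
\State Return the pivot rows in order, and the pivots multiplied by $S_{11},\ldots,S_{nn}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ such that the following holds for every fixed $\alpha$. Let $Q$ satisfy (\ref{eq:rec}), let $x_1,\ldots,x_n$ be nonzero complex numbers, and let $R$ be a nonsingular matrix given by (\ref{eq:disp}). Then Algorithm \ref{algo:main} always solves the pivoting problem for $R$, and its expected cost on the real RAM is $\Oh(n^{2-c/\alpha})$. The implied constant depends only on $\alpha$.
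\end{theorem}
\begin{proof}
Correctness follows from Lemmas \ref{lem:basis} and \ref{lem:block} and Theorem \ref{thm:search}. Steps 1 and 6 cost $\Ot(n^{3/2})$. Steps 3 and 4 cost $\Ot(n\ell/r)$ in expectation and are repeated $\lceil n/\ell\rceil$ times. The total is $\Ot(n^2/r)$. Since $m\le4\alpha$, we have $r\ge\frac12n^{1/(4C_0\alpha)}$. The choice $c=1/(5C_0)$ absorbs the logarithms.
\end{proof}

Two classical problems reduce to the same queries. In a Leja ordering, the first point has largest modulus, and each later point maximizes the product of its distances to the earlier ones.

\begin{corollary}\label{cor:leja}
A Leja ordering of $n$ distinct complex points can be computed in $\Oh(n^{2-c})$ expected real operations.
\end{corollary}
\begin{proof}
Choose the first point directly. Then use Theorem \ref{thm:search} with $\alpha=1$ and $w=1$. Let $g_i$ be the product of the $x_i-x_k$ over the points $x_k$ chosen before the current block, and let $p$ be the product of the $x-x_k$ over those chosen within it. One multipoint evaluation per block updates the $g_i$.
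\end{proof}

\begin{corollary}
For fixed $\alpha$, the GEPP permutation and pivots of a nonsingular Cauchy-like matrix $[g_ib_j/(x_i-t_j)]$, with $g_i\in\CC^{1\times\alpha}$, $b_j\in\CC^\alpha$ and all $x_i\ne t_j$, can be computed in $\Oh(n^{2-c/\alpha})$ expected real operations.
\end{corollary}
\begin{proof}
With pivot row $k$ in column $h$ and $\Pi=b_hg_k/(g_kb_h)$, the recursion of \cite{GKO95} reads
\[
g_i\leftarrow g_i\Big(I-\frac{x_k-t_h}{x_i-t_h}\Pi\Big),\qquad b_j\leftarrow\Big(I-\frac{x_k-t_h}{x_k-t_j}\Pi\Big)b_j.
\]
Within a block, update only the $\ell$ columns $b_j$ of that block, and accumulate both products as rational matrix functions of degree at most $\ell$. Each pivot column then has entries $g_ip(x_i)/w(x_i)$, where $w$ is the product of the $x-t_h$ over the columns of the block up to the current one. This is a query of degree $\ell$. At the end of the block, evaluate the two products at all $x_i$ and all $t_j$ in $\Ot(n)$ operations. The count is the same as in Theorem \ref{thm:upper}.
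\end{proof}

\begin{remark}
Lemma \ref{lem:embed} is exact and needs no hypothesis. So any real RAM algorithm for the pivoting problem with $\alpha=2d+2$ decides, at extra cost $\Ot(n)$, whether two lists of vectors in $\RR^d$ have an inner product of modulus greater than $1$, provided that none has modulus exactly $1$. The best bounds that we know for this geometric problem on real inputs have the form $n^{2-\Theta(1/d)}$; see \cite{AESW91,M92}. A saving of larger order than $1/\alpha$ in Theorem \ref{thm:upper} would improve them.
\end{remark}

\section{Conclusion}
For the permutation and the pivots, the quadratic cost of the elimination algorithms of \cite{GKO95,PBO14} is not optimal at any fixed displacement rank: on the real RAM, with randomization, the exponent is at most $2-c/\alpha$. Under OVH no positive saving is possible uniformly in $\alpha$, even for polynomially conditioned matrices with short data. If OVH is assumed for the real RAM, the two statements concern the same model. The optimal exponent is then less than $2$ for every $\alpha$, and it tends to $2$ as $\alpha$ grows.

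The upper bound is a complexity result. The constant $c$ is very small, and we make no claim about the bit complexity or the numerical stability of Algorithm \ref{algo:main}. The optimal exponent for a given $\alpha$ remains undetermined, even for the Leja ordering.

\begin{thebibliography}{99}

\bibitem{AESW91} P. K. Agarwal, H. Edelsbrunner, O. Schwarzkopf and E. Welzl, {\sl Euclidean minimum spanning trees and bichromatic closest pairs}, Discrete Comput. Geom., {\bf 6} (1991), 407--422.

\bibitem{AMS13} P. K. Agarwal, J. Matou\v{s}ek and M. Sharir, {\sl On range searching with semialgebraic sets. II}, SIAM J. Comput., {\bf 42} (2013), 2039--2062.

\bibitem{BC12} L. Bia{\l}as-Cie\.z and J.-P. Calvi, {\sl Pseudo Leja sequences}, Ann. Mat. Pura Appl., {\bf 191} (2012), 53--75.

\bibitem{BJMS17} A. Bostan, C.-P. Jeannerod, C. Mouilleron and \'E. Schost, {\sl On matrices with displacement structure: generalized operators and faster algorithms}, SIAM J. Matrix Anal. Appl., {\bf 38} (2017), 733--775.

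\bibitem{BLS03} A. Bostan, G. Lecerf and \'E. Schost, {\sl Tellegen's principle into practice}, Proc. ISSAC 2003, 37--44.

\bibitem{C20} L. Chen, {\sl On the hardness of approximate and exact (bichromatic) maximum inner product}, Theory Comput., {\bf 16} (2020). Numbering as in arXiv:1802.02325.

\bibitem{GG03} J. von zur Gathen and J. Gerhard, {\sl Modern Computer Algebra}, 2nd ed., Cambridge University Press, 2003.

\bibitem{GW26} M. A. Gilles and H. Wilber, {\sl Low-rank approximation by randomly pivoted LU}, arXiv:2601.22344 (2026).

\bibitem{GKO95} I. Gohberg, T. Kailath and V. Olshevsky, {\sl Fast Gaussian elimination with partial pivoting for matrices with displacement structure}, Math. Comp., {\bf 64} (1995), 1557--1576.

\bibitem{GK15} L. Guth and N. H. Katz, {\sl On the Erd\H{o}s distinct distances problem in the plane}, Ann. of Math., {\bf 181} (2015), 155--190.

\bibitem{H90} N. J. Higham, {\sl Stability analysis of algorithms for solving confluent Vandermonde-like systems}, SIAM J. Matrix Anal. Appl., {\bf 11} (1990), 23--41.

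\bibitem{KO97} T. Kailath and V. Olshevsky, {\sl Displacement structure approach to polynomial Vandermonde and related matrices}, Linear Algebra Appl., {\bf 261} (1997), 49--90.

\bibitem{KN26} S. Khichane and V. Neiger, {\sl Matrices with displacement structure: a deterministic approach for linear systems and nullspace bases}, arXiv:2603.02425 (2026).

\bibitem{LW17} K. G. Larsen and R. Williams, {\sl Faster online matrix-vector multiplication}, Proc. SODA 2017, 2182--2189.

\bibitem{M92} J. Matou\v{s}ek, {\sl Efficient partition trees}, Discrete Comput. Geom., {\bf 8} (1992), 315--334.

\bibitem{NZ04} M. N\"usken and M. Ziegler, {\sl Fast multipoint evaluation of bivariate polynomials}, Proc. ESA 2004, 544--555. Numbering as in arXiv:cs/0403022.

\bibitem{PBO14} S. M. Perera, G. Bonik and V. Olshevsky, {\sl A fast algorithm for the inversion of quasiseparable Vandermonde-like matrices}, arXiv:1401.1874 (2014).

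\bibitem{R90} L. Reichel, {\sl Newton interpolation at Leja points}, BIT, {\bf 30} (1990), 332--346.

\bibitem{R92} J. Renegar, {\sl On the computational complexity and geometry of the first-order theory of the reals. Part I}, J. Symbolic Comput., {\bf 13} (1992), 255--299.

\bibitem{SXY26} B. Saha, Y. Xu and C. Ye, {\sl Furthest pair requires quadratic time in superconstant dimension under SETH}, arXiv:2606.25887 (2026).

\bibitem{SU26} R. Shah and J. Urschel, {\sl Entry growth in Gaussian elimination}, arXiv:2608.19189 (2026).

\bibitem{V89} S. A. Vavasis, {\sl Gaussian elimination with pivoting is P-complete}, SIAM J. Discrete Math., {\bf 2} (1989), 413--423.

\bibitem{W68} H. E. Warren, {\sl Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc., {\bf 133} (1968), 167--178.

\bibitem{W05} R. Williams, {\sl A new algorithm for optimal 2-constraint satisfaction and its implications}, Theoret. Comput. Sci., {\bf 348} (2005), 357--365.

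\bibitem{W18} R. Williams, {\sl On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity}, Proc. SODA 2018, 1207--1215.

\end{thebibliography}
\end{document}
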